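\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Game Representations with Random Attendance and Extensions of the Shapley Value to All Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dubey showed that, if the feasible coalitions have ``full span'', every cooperative game can be represented by an assignment of costly facilities to players, and that equal splitting of the costs extends the Shapley value. We show that the same conclusions hold for \emph{every} collection of feasible coalitions on a finite player set, provided that players attend their facilities independently with a rational probability $p\in(0,1)$ and costs are taken in expectation. We also determine exactly which real $p$ work for all collections.

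In Dubey's own model, which is the case $p=1$, we prove that full span is doubly exponentially rare and that, contrary to a claim in his paper, it is not necessary for the solution to be independent of the representation.

\medskip
\textbf{JEL Classification:} C71, D63
\end{abstract}

\section{Introduction}

Let $\NN$ be the collection of non-empty subsets of a finite player set $N$, and let $v:\CC\longrightarrow\RR$ be a cooperative game in which only the coalitions of some \emph{domain} $\CC\subseteq\NN$ can form. Dubey \cite{Dubey} proposed to solve $v$ by first ``representing'' it, as follows:

(i) each player $i$ is assigned a set $\psi(i)$ of facilities, in such a way that the players assigned to any one facility form a coalition in $\CC$;

(ii) each facility $k$ is ``user-blind'', i.e., it has a cost $\gamma(k)\in\RR$ that does not depend on the identity or the number of its users;

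(iii) for $T\in\CC$, the facilities needed by the members of $T$ cost $v(T)$ in all.

\noindent Dividing each cost equally among the users of the facility gives the \emph{equitable solution}. The main theorem of \cite{Dubey} (Theorem 10 there) assumes that $\CC$ has ``full span''. It concludes that every game on $\CC$ has a representation, that all its representations have the same equitable solution, and that for $\CC=\NN$ this solution is the Shapley value.

Full span means that the $(0,1)$-matrix recording which members of $\CC$ intersect is invertible. This is a severe requirement. It already fails for the connected coalitions of three players on a line. For large $n$, as we shall prove, it holds for at most a fraction $\exp(-2^{n}/(13n))$ of the domains on $n$ players. Yet it cannot simply be dropped, since without it some games have no representation (\cite{Dubey}, Theorem 16(i)). To reach all domains, some feature of the model must be relaxed.

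We show that it is enough to relax the certainty with which players use their facilities. Let each player \emph{attend} with probability $p$, independently of the others. A facility incurs its cost when at least one of its players attends, and those who attend share the cost equally. We keep (i) and (ii) intact, and read (iii) in expectation. The outcome is as follows (see Theorems \ref{span}, \ref{existence} and \ref{necessity}).

\bigskip

\textbf{MAIN RESULT: Fix a rational attendance probability $p\in(0,1)$. Then, on every domain $\CC$, every game has a representation, and all its representations have the same equitable solution, which for $\CC=\NN$ is the Shapley value. For real $p\in(0,1]$, this statement fails if, and only if, $p$ is an algebraic integer with no negative real conjugate.}

\bigskip

So the value $p=1$ studied in \cite{Dubey} is the only positive rational probability at which any condition on $\CC$ is needed. Where Dubey's solution is defined by full span, ours converges to it as $p\to1$. Elsewhere ours may diverge, but it always has a finite part, and this extends Dubey's solution to all domains with no parameter left over (Theorem \ref{finitepart}).

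We also improve the invariance half of Dubey's theorem within his own model. Theorem 16(ii) of \cite{Dubey} asserts that the equitable solution is independent of the representation only under full span. That assertion is incorrect. Theorem \ref{layers} proves invariance at $p=1$ on an infinite family of domains without full span, such as the odd-sized coalitions of five players.

Sections \ref{games}--\ref{extensions} set up the model and state the main result, and Section \ref{examples} illustrates it. Section \ref{full} contains the results about $p=1$. Comments and related literature follow in Sections \ref{comments} and \ref{literature}, and the theorems are proved in Section \ref{proofs}. Definitions, remarks and theorems share a single numbering.

\section{Games}\label{games}

The player set $N$ is always finite and non-empty, with $n=|N|$. A \emph{domain} on $N$ is a collection $\CC\subseteq\NN$ whose union is $N$, and a \emph{game} on $\CC$ is an element $v$ of $\RR^{\CC}$. The phrase ``every domain'' ranges over all player sets as well. We put $0^{0}=1$, and write $\one[\cdot]$ for the indicator of a statement.

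\section{Assignments}

As in \cite{Dubey}, an \emph{assignment} $(\psi,\gamma)$ consists of a finite set $K$ of facilities,\footnote{We allow $K=\emptyset$, which gives the smallest representation of the zero game.} a subset $\psi(i)\subseteq K$ for each $i\in N$, and a cost $\gamma(k)\in\RR$ for each $k\in K$. Costs may have either sign. The \emph{user-set} $S(k)=\{i:k\in\psi(i)\}$ must be non-empty for each $k$. For $T\subseteq N$ we write $\psi(T)=\bigcup_{i\in T}\psi(i)$.

Fix an \emph{attendance probability} $p\in(0,1]$. Throughout the paper,
\[
q=1-p .
\]
Let $Z\subseteq N$ be the random set that contains each player with probability $p$, independently. A player in $Z$ uses all the facilities assigned to him, and a player outside $Z$ uses none.

\begin{definition}
The \emph{equitable solution} of $(\psi,\gamma)$ at $p$ is the vector $\tau^{p}(\psi,\gamma)\in\RR^{N}$ with
\[
\tau_{i}^{p}(\psi,\gamma)=\mathbb{E}\Bigg[\sum_{k:\ i\in S(k)\cap Z}\frac{\gamma(k)}{|S(k)\cap Z|}\Bigg].
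\]
\end{definition}

Facility $k$ is used with probability $1-q^{|S(k)|}$, and all members of $S(k)$ have the same expected share in it. Therefore
\begin{equation}\label{tau}
\tau_{i}^{p}(\psi,\gamma)=\sum_{k\in\psi(i)}\gamma(k)\,\frac{1-q^{|S(k)|}}{|S(k)|}.
\end{equation}
Thus splitting the realized cost among those who attend gives, on average, the same result as splitting the expected cost among those who are assigned.

\section{Game Representations}

\begin{definition}
An assignment $(\psi,\gamma)$ is a \emph{$p$-representation} of $v\in\RR^{\CC}$ if $S(k)\in\CC$ for every facility $k$, and
\[
v(T)=\mathbb{E}\Bigg[\sum_{k\in\psi(T\cap Z)}\gamma(k)\Bigg]\qquad\text{for every }T\in\CC .
\]
\end{definition}

The right side makes sense for any $T\subseteq N$, and we call it the \emph{expected cost} of $T$. At $p=1$ the last two definitions are those of \cite{Dubey}. For $p<1$ the set $T\cap Z$ need not belong to $\CC$, but $v$ is never evaluated on it. The coalition that forms and pays is $T$, whichever of its members turn up.

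\begin{definition}
A \emph{trivial expansion} of an assignment is obtained by first adding finitely many facilities of cost zero with user-sets in $\CC$, and then replacing each facility by one or more copies that have the same user-set and, together, the same cost.
\end{definition}

A trivial expansion changes neither the expected costs nor the equitable solution.

\section{The Shapley Value}\label{shapley}

The Shapley value $\varphi:\RR^{\NN}\longrightarrow\RR^{N}$ awards each player his expected marginal contribution in a uniformly random ordering of $N$, with $v(\emptyset)=0$. We need only its standard properties \cite{Shapley}. It is linear, its components add up to $v(N)$, it treats symmetric players alike, and it gives $0$ to a player whose marginal contributions all vanish.

\section{Conditions on Attendance}

\begin{definition}
\textbf{(Full Span at $p$)} Let $A(p)$ be the square matrix, indexed by $\CC$, with entries
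\[
A(p)_{T,S}=1-q^{|S\cap T|}.
\]
The domain $\CC$ has \emph{full span at $p$} if $A(p)$ is invertible.
\end{definition}

The entry $A(p)_{T,S}$ is the probability that coalition $T$ needs a facility with user-set $S$. Full span at $1$ is Dubey's condition. We shall replace conditions on $\CC$ by a condition on $p$ alone. Recall that an \emph{algebraic integer} is a root of a monic polynomial with integer coefficients, and that its \emph{conjugates} are the complex roots of its minimal polynomial over the rationals.

\begin{definition}
\textbf{(Regularity)} A number $p\in(0,1]$ is \emph{exceptional} if it is an algebraic integer and none of its conjugates is a negative real number. Otherwise $p$ is \emph{regular}.
\end{definition}

\begin{remark}
Every rational or transcendental $p\in(0,1)$ is regular. So is $\sqrt2-1$, which has the conjugate $-\sqrt2-1$. The numbers $1$ and $(3-\sqrt5)/2$ are exceptional. The exceptional numbers are countable, but they are dense in $(0,1]$. Indeed, for each integer $m\geq1$, the fractional part of $m\sqrt[3]{2}$ is the only real root of $(x+\lfloor m\sqrt[3]{2}\rfloor)^{3}-2m^{3}$.
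\end{remark}

\begin{theorem}\label{span}
If $p$ is regular, then every domain has full span at $p$. Moreover, a given domain $\CC$ fails to have full span for at most $\sum_{S\in\CC}|S|$ values of $p\in(0,1]$.
\end{theorem}

\begin{proof}
Given in Section \ref{proofs}.
\end{proof}

\section{Extensions of the Shapley Value}\label{extensions}

\begin{theorem}\label{existence}
\textbf{(Existence)} Let $p$ be regular and let $\CC$ be any domain; or, more generally, let $\CC$ have full span at $p$. Then for every $v\in\RR^{\CC}$:

(i) $v$ has a $p$-representation, and the one with the fewest facilities is unique up to the names of the facilities;

(ii) every $p$-representation of $v$ is a trivial expansion of that one, so all of them have the same equitable solution at $p$;

(iii) if $\CC=\NN$, this solution is $\varphi(v)$.
\end{theorem}

\begin{proof}
Given in Section \ref{proofs}.
\end{proof}

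The case $p=1$ is Theorem 10 of \cite{Dubey}.

\begin{definition}
When $\CC$ has full span at $p$, we write $\chi^{p}(v)$ for the common equitable solution of the $p$-representations of $v\in\RR^{\CC}$.
\end{definition}

So $\chi^{1}$ is Dubey's solution. The properties he established for it hold for $\chi^{p}$ too, with his notions of symmetric and dummy players, which we recall.

\begin{definition}
Players $i,j$ are \emph{symmetric} in $v\in\RR^{\CC}$ if the transposition $\theta$ of $i$ and $j$ maps $\CC$ onto itself and $v(\theta S)=v(S)$ for all $S\in\CC$. Player $i$ is a \emph{dummy} in $v$ if (a) $v(\{i\})=0$ in case $\{i\}\in\CC$; and (b) for each non-empty $T\subseteq N\setminus\{i\}$, the sets $T$ and $T\cup\{i\}$ are either both outside $\CC$, or both in $\CC$ with the same worth.
\end{definition}

\begin{theorem}\label{properties}
\textbf{(Properties)} Let $\CC$ have full span at $p$, as it does whenever $p$ is regular. Then: (Linearity) $\chi^{p}$ is linear; (Symmetry) $\chi_{i}^{p}(v)=\chi_{j}^{p}(v)$ if $i,j$ are symmetric in $v$; (Dummy) $\chi_{i}^{p}(v)=0$ if $i$ is a dummy in $v$; (Efficiency) $\sum_{i}\chi_{i}^{p}(v)=v(N)$ if $N\in\CC$.
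\end{theorem}

\begin{proof}
Given in Section \ref{proofs}.
\end{proof}

If all domains are to be covered, regularity cannot be weakened, either for existence or for invariance.

\begin{theorem}\label{necessity}
\textbf{(Necessity of Regularity)} For each exceptional $p$ there is a domain on which (i) some game has no $p$-representation, and (ii) the zero game has two $p$-representations with different equitable solutions.
\end{theorem}

\begin{proof}
Given in Section \ref{proofs}.
\end{proof}

\section{Games without Full Span: some Examples}\label{examples}

In the examples we abbreviate $\{1,2\}$ to $12$, and so on.

\subsection{Example 1 (Three Players on a Line)}

Let $\CC=\{1,2,3,12,23,123\}$, so that players 1 and 3 can cooperate only through player 2. Checking the six possible user-sets shows that any game with a $1$-representation satisfies $v(123)+v(2)=v(12)+v(23)$. Hence the cost-allocation game
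\[
v(1)=v(3)=-17,\quad v(2)=-20,\quad v(12)=v(23)=-29,\quad v(123)=-35
\]
has no representation in the sense of \cite{Dubey}. At $p=1/2$ it is represented by five facilities:
\[
\begin{array}{l|rrrrr}
\text{user-set} & 1 & 3 & 12 & 23 & 123\\ \hline
\text{cost} & -2 & -2 & -8 & -8 & -24\\
\text{expected share of each user} & -1 & -1 & -3 & -3 & -7
\end{array}
\]
For instance, $v(12)=-\frac12\cdot2-\frac34\cdot8-\frac12\cdot8-\frac34\cdot24$. Adding the shares gives $\chi^{1/2}(v)=(-11,-13,-11)$. For general $p<1$ the facility with user-set $123$ costs $-3/(p^{2}q)$, and
\begin{equation}\label{line}
\chi^{p}(v)=(-12,-11,-12)+\frac{1}{2q}\,(1,-2,1).
\end{equation}

\subsection{Example 2 (An Exceptional Probability)}

Let $p=(3-\sqrt5)/2$, so that $q^{2}=p$. Let $\CC$ consist of the eight user-sets below:
\[
\begin{array}{l|rrrrrrrr}
\text{user-set} & 1 & 2 & 3 & 12 & 14 & 24 & 34 & 124\\ \hline
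\text{cost} & q & q & -p & -1 & -q & -q & p & 1
\end{array}
\]
Every coalition in $\CC$ has expected cost $0$, so this assignment is a $p$-representation of the zero game. But the components of its equitable solution add up to $-p^{3}$. The proof of Theorem \ref{necessity} builds such an example for every exceptional $p$.

\section{What Happens at Full Attendance?}\label{full}

\subsection{An Extension without a Parameter}

Fix any domain $\CC$ and any $v\in\RR^{\CC}$. By (\ref{tau}) and Theorem \ref{span}, for all but finitely many $p$ we have
\begin{equation}\label{formula}
\chi_{i}^{p}(v)=\sum_{S\in\CC:\ i\in S}\frac{1-q^{|S|}}{|S|}\,\bigl(A(p)^{-1}v\bigr)_{S}.
\end{equation}
The right side is a rational function of $q$. Let $\chi_{i}^{\ast}(v)$ be its \emph{finite part} at $p=1$, i.e., the constant term of its Laurent expansion in powers of $q$ about $0$. In Example 1, $\chi^{\ast}(v)=(-12,-11,-12)$.

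\begin{theorem}\label{finitepart}
\textbf{(Finite Part)} On every domain, $\chi^{\ast}$ has the four properties listed in Theorem \ref{properties}. If $\CC$ has full span at $1$, then $\chi^{\ast}(v)=\lim_{p\to1}\chi^{p}(v)=\chi^{1}(v)$ for every $v\in\RR^{\CC}$.
\end{theorem}

\begin{proof}
Given in Section \ref{proofs}.
\end{proof}

\subsection{How Many Domains Have Full Span?}

\begin{theorem}\label{rare}
\textbf{(Rarity)} For all sufficiently large $n$, the proportion of domains on $n$ players that have full span at $1$ is at most $\exp(-2^{n}/(13n))$.
\end{theorem}

\begin{proof}
Given in Section \ref{proofs}.
\end{proof}

\subsection{Invariance without Full Span}

Suppose that feasibility depends on size alone. For non-empty $L\subseteq\{1,\ldots,n\}$, put $\CC_{L}=\{S\subseteq N:|S|\in L\}$.

\begin{theorem}\label{layers}
\textbf{(Invariance)} Let $l_{1}<\cdots<l_{r}$ be the elements of $L\setminus\{n\}$.

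(i) If $l_{j}+l_{r+1-j}\leq n$ for $j=1,\ldots,r$, then any two $1$-representations of the same game on $\CC_{L}$ have the same equitable solution.

(ii) If some $l\in L$ satisfies $n/2<l<n$ and $n-l\notin L$, then $\CC_{L}$ does not have full span at $1$.
\end{theorem}

\begin{proof}
Given in Section \ref{proofs}.
\end{proof}

Both hypotheses hold when $n\geq5$ is odd and $L$ consists of the odd sizes. They also hold for $L=\{1,l,n\}$ with $n/2<l\leq n-2$. Each of these domains is a counterexample to the implication ``invariance $\Longrightarrow$ full span'' in Theorem 16(ii) of \cite{Dubey}. The proof there leaves to the reader the claim that some game with two different expansions also has two different equitable solutions, and it is this step that fails. Part (i) of that theorem is unaffected.

\section{Comments}\label{comments}

(1) \textbf{(Computation)} Formula (\ref{formula}) requires the solution of one linear system in $|\CC|$ unknowns. Neither the infeasible coalitions nor the realizations of $Z$ have to be listed.

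\medskip
\noindent(2) \textbf{(Harsanyi Dividends)} Dubey left open how his solution is related to the one based on dividends. The dividends $(d_{S})_{S\in\CC}$ are defined by $v(T)=\sum_{S\in\CC,\,S\subseteq T}d_{S}$ for $T\in\CC$, and player $i$ receives $\sum_{S\ni i}d_{S}/|S|$. On every domain, this is the limit of the rational function (\ref{formula}) as $q\to+\infty$ (where $p$ is no longer a probability). To see it, note that the numbers $y_{S}=(1-q^{|S|})(A(p)^{-1}v)_{S}$ solve
\[
\sum_{S\in\CC}\frac{q^{|S\cap T|}-1}{q^{|S|}-1}\,y_{S}=v(T)\qquad(T\in\CC).
\]
The coefficients tend to $\one[S\subseteq T]$. When coalitions are ordered by size, the limiting matrix is triangular with unit diagonal, so $y_{S}\to d_{S}$. Thus, under full span at $1$, the two solutions are the values of a single rational function at $q=0$ and at $q=\infty$.

\medskip
\noindent(3) \textbf{(Dependence on $p$)} Invariance is asserted for fixed $p$. When $\CC\neq\NN$, the solution can vary with $p$ and can be unbounded as $p\to1$, as (\ref{line}) shows. We offer no axioms that single out one value of $p$, or that characterize $\chi^{\ast}$.

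\section{Related Literature}\label{literature}

The closest work is \cite{Dubey}. Assignments, representations, trivial expansions and the equitable solution come from there, and the passage from an invertible matrix to Theorem \ref{existence} follows Dubey's argument. Our main addition is the exact determination of the probabilities at which the matrix is invertible on all domains. Independent participation of players goes back to Owen's multilinear extension \cite{Owen}. Our expected costs are the ``reliability extension'', in the sense of Bachrach, Meir, Feldman and Tennenholtz \cite{Bachrach}, of the game generated by an assignment. Those authors start from a game on all coalitions and study its extension, whereas we are given the expected costs on $\CC$ and seek the assignment.

Values on arbitrary domains are not in themselves new; see \cite{Aguilera} and, for the value based on Harsanyi's dividends \cite{Harsanyi}, see \cite{Calvo}. They do not supply representations by user-blind facilities with feasible user-sets. \v{C}ern\'{y} \cite{Cerny} studies a uniform-dividend value on intersection-closed domains. He observes numerically that, on other domains, it can be unique although its dividends are not, a phenomenon akin to Theorem \ref{layers}.

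The matrix $A(1)$ is Knill's connection matrix, which he proved to be unimodular when $\CC$ is closed under taking non-empty subsets \cite{Knill1}. Our identities (\ref{form}) and (\ref{mobius}) are instances of the factorization and M\"obius inversion used by Lindstr\"om \cite{Lindstrom} and Knill \cite{Knill2}. The device of isolating the diagonal term of a polynomial determinant appears, for example, in Leinster's work on the magnitude of graphs \cite{Leinster}. The family in Step 2 of the proof of Theorem \ref{necessity} could also be obtained from the Kruskal--Katona theorem. We use results of P\'olya \cite{Polya}, Hoeffding \cite{Hoeffding}, and Gessel and Viennot \cite{GV}, each stated where it is needed.

\section{Proofs}\label{proofs}

Given an assignment with user-sets in $\CC$, define its \emph{cost vector} $c\in\RR^{\CC}$ by $c_{S}=\sum_{k:\,S(k)=S}\gamma(k)$. Every vector in $\RR^{\CC}$ arises in this way. The expected cost of $T\subseteq N$ is $\sum_{S}c_{S}(1-q^{|S\cap T|})$. Hence
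\begin{equation}\label{system}
(\psi,\gamma)\text{ is a $p$-representation of }v\iff A(p)c=v .
\end{equation}
By (\ref{tau}),
\begin{equation}\label{share}
\tau_{i}^{p}(\psi,\gamma)=\sum_{S\in\CC:\ i\in S}c_{S}\,\frac{1-q^{|S|}}{|S|}.
\end{equation}
In particular, the components of the equitable solution add up to the expected cost of $N$.

\subsection{Proof of Theorem \ref{span}}

\begin{proof}
Fix $\CC$ and put $m=\sum_{S\in\CC}|S|$. For a variable $x$, let $D(x)=\det A(x)$. The entry $1-(1-x)^{|S\cap T|}$ is zero if $S\cap T=\emptyset$. Otherwise it is an integer polynomial of degree $|S\cap T|$ with leading coefficient $\pm1$.

In the expansion of the determinant, the term of a permutation $\sigma$ of $\CC$ has degree at most $\sum_{S}|S\cap\sigma(S)|\leq m$. Equality in the last inequality forces $S\subseteq\sigma(S)$ for every $S$. Since $\sum_{S}|\sigma(S)|=m$, the permutation $\sigma$ is then the identity. The term of the identity has degree exactly $m$ and leading coefficient $\pm1$. So one of $D$ and $-D$ is a monic integer polynomial of degree $m$. This proves the second assertion.

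Next let $x<0$. The binomial theorem gives
\[
(1-x)^{|S\cap T|}-1=\sum_{\emptyset\neq R\subseteq S\cap T}|x|^{|R|},
\]
and so, for $c\in\RR^{\CC}$,
\begin{equation}\label{form}
-c^{\top}A(x)c=\sum_{R\in\NN}|x|^{|R|}\Bigg(\sum_{S\in\CC:\ S\supseteq R}c_{S}\Bigg)^{2}.
\end{equation}
If $c\neq0$, choose $R\in\CC$ maximal under inclusion subject to $c_{R}\neq0$. The inner sum for this $R$ equals $c_{R}$, so (\ref{form}) is positive. Therefore $D$ has no negative root.

Now suppose $D(p)=0$. Then $p$ is an algebraic integer. Its minimal polynomial divides $D$, and so has no negative root. Hence $p$ is exceptional.
\end{proof}

\subsection{Proof of Theorem \ref{existence}}

\begin{proof}
The matrix $A(p)$ is invertible, by Theorem \ref{span} or by assumption. By (\ref{system}), the $p$-representations of $v$ are exactly the assignments with user-sets in $\CC$ and cost vector $c=A(p)^{-1}v$.

Each of them has at least one facility with user-set $S$ whenever $c_{S}\neq0$. So the smallest has exactly one such facility, of cost $c_{S}$, for each of these $S$, and no others. Any $p$-representation is obtained from this one by adding a facility of cost zero for each further user-set that it employs, and then splitting facilities into copies. This proves (i) and (ii).

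For (iii), let $\CC=\NN$. Then $v=\sum_{S}c_{S}w_{S}$, where $w_{S}(T)=1-q^{|S\cap T|}$. In the game $w_{S}$, the members of $S$ are symmetric, the other players have zero marginal contributions, and $w_{S}(N)=1-q^{|S|}$. By the properties in Section \ref{shapley}, $\varphi_{i}(w_{S})=\one[i\in S]\,(1-q^{|S|})/|S|$. Linearity of $\varphi$ now identifies $\varphi_{i}(v)$ with (\ref{share}).
\end{proof}

\subsection{Proof of Theorem \ref{properties}}

\begin{proof}
Linearity follows from (\ref{system}) and (\ref{share}). Efficiency follows from the observation after (\ref{share}).

Let $i,j$ be symmetric, with transposition $\theta$, and let $A(p)c=v$. Since $\theta$ preserves $\CC$, $v$ and the sizes of intersections, the vector $(c_{\theta S})_{S\in\CC}$ solves the same system. Hence $c_{\theta S}=c_{S}$ for all $S$, and (\ref{share}) gives Symmetry.

Let $i$ be a dummy, and put $\CC'=\{T\in\CC:i\notin T\}$. For every $T\in\CC$ other than $\{i\}$ we have $T\setminus\{i\}\in\CC'$. Let $U$ be the space of games $u$ on $\CC$ such that $u(T)=u(T\setminus\{i\})$ for all these $T$, and $u(\{i\})=0$ if $\{i\}\in\CC$. Then $v\in U$ and $\dim U=|\CC'|$. The columns of $A(p)$ indexed by $\CC'$ lie in $U$ and are linearly independent, so they span $U$. Thus $c=A(p)^{-1}v$ vanishes outside $\CC'$, and (\ref{share}) gives $\chi_{i}^{p}(v)=0$.
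\end{proof}

\subsection{Proof of Theorem \ref{necessity}}

\begin{proof}
It suffices to find a domain and a $p$-representation of the zero game on it whose equitable solution is not zero. Comparison with the empty assignment then gives (ii). Moreover, the cost vector is a non-zero element of the kernel of the square matrix $A(p)$, so $A(p)$ is not onto, and (\ref{system}) gives (i).

If $p=1$, take $\CC=\{\{1,2\},\{2,3\}\}$ with costs $1$ and $-1$. This represents the zero game and has equitable solution $(1/2,0,-1/2)$. From now on, let $p<1$ be exceptional.

\medskip
\textbf{Step 1: a polynomial.} Let $\mu(x)=\prod_{j=1}^{d}(x-p_{j})$ be the minimal polynomial of $p$. It has integer coefficients. It is irreducible and has the root $p\notin\{0,1\}$, so $\mu(0)\neq0$ and $\mu(1)\neq0$. Put
\[
g(x)=(-x)^{d}\mu(-1/x)=\prod_{j=1}^{d}(1+p_{j}x).
\]
This is an integer polynomial of degree $d$, with $g(0)=1$, $g(-1/p)=0$ and $g(-1)=\mu(1)$. Every real $p_{j}$ is positive. So $g$ has no root in $[0,\infty)$, and is positive there.

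P\'olya's theorem \cite{Polya}, for forms in two variables, says the following: if a real polynomial of degree $d$ is positive on $[0,\infty)$, then for every large integer $e$ all $d+e+1$ coefficients of its product with $(1+x)^{e}$ are positive. Fix such an $e\geq1$ for $g$, and let $h=d+e+1$. For a positive integer $M$, define
\[
f(x)=g(x)+Mx(1+x)^{e}g(x)=1+\sum_{j=1}^{h}f_{j}x^{j}.
\]
Then $f_{j}=Mb_{j}+g_{j}$, where the integers $b_{j}\geq1$ and $g_{j}$ do not depend on $M$. Also
\begin{equation}\label{fvalues}
f(-1/p)=0,\qquad f(-1)=\mu(1)\neq0 .
\end{equation}

\medskip
\textbf{Step 2: a family of sets.} We claim that, for large $M$, there is a finite family $\Delta$ of finite sets, closed under taking subsets, with
\begin{equation}\label{count}
\sum_{R\in\Delta}x^{|R|}=f(x).
\end{equation}
Start from $\Delta=\{\emptyset\}$ and carry out stages $j=h,h-1,\ldots,1$. At stage $j$, let $t_{j}$ be $f_{j}$ minus the number of $j$-element sets already in $\Delta$. Provided $t_{j}\geq1$, take a set $V_{j}$ of $\lceil j\,t_{j}^{1/j}\rceil$ new points. It has $\binom{|V_{j}|}{j}\geq(|V_{j}|/j)^{j}\geq t_{j}$ subsets of size $j$. Add exactly $t_{j}$ of them to $\Delta$, together with all subsets of $V_{j}$ of size less than $j$. Then $\Delta$ is still closed under subsets and has exactly $f_{j}$ members of size $j$. Later stages add only smaller sets.

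It remains to check the proviso. As $M\to\infty$ we have $t_{j}\leq f_{j}=O(M)$. So stage $j$ adds only $O(M^{(j-1)/j})=o(M)$ sets of size less than $j$. By downward induction on $j$, we get $t_{j}\geq Mb_{j}-o(M)\geq1$ at each of the $h$ stages, once $M$ is large. This proves the claim.

\medskip
\textbf{Step 3: the costs.} For $S\in\Delta$, put
\[
a_{S}=\sum_{R\in\Delta:\ R\supseteq S}(-1)^{|R\setminus S|}\,p^{-|R|}.
\]
By (\ref{count}) and (\ref{fvalues}), $a_{\emptyset}=f(-1/p)=0$. For any sets $R$ and $X$,
\[
\sum_{S\subseteq R}(-1)^{|R\setminus S|}q^{|S\cap X|}=\prod_{i\in R}\bigl(q^{\one[i\in X]}-1\bigr)=(-p)^{|R|}\,\one[R\subseteq X].
\]
Since $\Delta$ is closed under subsets and $a_{\emptyset}=0$, exchanging the order of summation gives
\begin{equation}\label{mobius}
\sum_{\emptyset\neq S\in\Delta}a_{S}\,q^{|S\cap X|}=\sum_{R\in\Delta:\ R\subseteq X}(-1)^{|R|}.
\end{equation}

\medskip
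\textbf{Step 4: the assignment.} Let $N$ consist of the points of the sets in $\Delta$ and one further player $\star$. Define the domain
\[
\CC=\bigl\{S,\ S\cup\{\star\}\ :\ \emptyset\neq S\in\Delta\bigr\}.
\]
For each non-empty $S\in\Delta$, create a facility with user-set $S\cup\{\star\}$ and cost $a_{S}$, and a facility with user-set $S$ and cost $-a_{S}$. If $\star\notin T$, the two facilities of each pair cancel, and the expected cost of $T$ is $0$. If $\star\in T$, then by (\ref{mobius}) the expected cost of $T$ is
\[
\sum_{\emptyset\neq S\in\Delta}a_{S}\bigl(q^{|S\cap T|}-q^{|S\cap T|+1}\bigr)=p\sum_{R\in\Delta:\ R\subseteq T}(-1)^{|R|}.
\]
When $T\in\CC$, the last sum runs over all subsets of the non-empty set $T\setminus\{\star\}\in\Delta$, and so vanishes. Thus we have a $p$-representation of the zero game. When $T=N$, the expected cost is $pf(-1)$, which is not zero by (\ref{fvalues}). The components of the equitable solution add up to this number, so the solution is not zero.
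\end{proof}

\subsection{Proof of Theorem \ref{finitepart}}

\begin{proof}
Each instance of one of the four properties is a linear equation, with coefficients independent of $p$, among constants and functions of the form (\ref{formula}). By Theorem \ref{properties} it holds at every rational $p\in(0,1)$. Hence it is an identity of rational functions. Taking constant terms gives the same equation for $\chi^{\ast}$.

If $A(1)$ is invertible, then (\ref{formula}) has no pole at $q=0$. Its constant term, its limit and its value at that point therefore coincide.
\end{proof}

\subsection{Proof of Theorem \ref{rare}}

\begin{proof}
Put each member of $\NN$ into $\CC$ by an independent toss of a fair coin. Let $h=\lfloor(n-1)/2\rfloor$ and $b=\binom{n}{h}$, and define
\begin{align*}
Y_{1}&=\#\{S:\ 1\leq|S|<h,\ N\setminus S\in\CC\},\\
Y_{2}&=\#\{S:\ |S|=h,\ S\notin\CC,\ N\setminus S\in\CC\},\\
Y_{3}&=\#\{T\in\CC:\ |T|<h\}.
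\end{align*}
Let $S$ be counted by $Y_{1}$ or $Y_{2}$. The column of $A(1)$ indexed by $N\setminus S$ is $T\mapsto1-\one[T\subseteq S]$, and every $T\in\CC$ contained in $S$ has $|T|<h$. So these $Y_{1}+Y_{2}$ columns all lie in the span of the all-ones vector and the $Y_{3}$ unit vectors of the coalitions of size less than $h$. Full span at $1$ therefore implies
\[
Y:=Y_{1}+Y_{2}-Y_{3}\leq1 .
\]
Since $h<n/2$, the indicators that make up $Y_{1},Y_{2},Y_{3}$ depend on pairwise disjoint sets of tosses. There are at most $2^{n}$ of them, and $\mathbb{E}Y=b/4$.

Hoeffding's inequality \cite{Hoeffding} states that a sum of $m$ independent variables, each confined to an interval of length $1$, falls at least $t>0$ below its mean with probability at most $\exp(-2t^{2}/m)$. By Stirling's formula, $b\sim2^{n}\sqrt{2/(\pi n)}$. So, for large $n$,
\[
\Pr(Y\leq1)\leq\exp\left(-\frac{2(b/4-1)^{2}}{2^{n}}\right)=\exp\left(-(1+o(1))\frac{2^{n}}{4\pi n}\right).
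\]
The collection $\CC$ is a domain whenever $N\in\CC$, so conditioning on its being a domain at most doubles this probability. As $4\pi<13$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{layers}}

\begin{proof}
(i) We use the following result of Gessel and Viennot \cite{GV}. Given two strictly increasing sequences $(\alpha_{j})$ and $(\beta_{j})$ of non-negative integers, of the same finite length, the determinant of the matrix with entries $\binom{\alpha_{j}}{\beta_{k}}$ is positive if $\beta_{j}\leq\alpha_{j}$ for every $j$.

Let $c$ be the difference of the cost vectors of two $1$-representations of one game, so that $A(1)c=0$. By (\ref{share}), we must show that $\sum_{S\ni i}c_{S}/|S|=0$ for each player $i$. Put $L_{0}=L\cup\{0\}$ and $c_{\emptyset}=-\sum_{S\in\CC_{L}}c_{S}$. The $c_{S}$ now add up to zero, and so do those for which $S$ meets a given $T\in\CC_{L}$. Hence
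\begin{equation}\label{miss}
\sum_{S:\ |S|\in L_{0},\ S\cap T=\emptyset}c_{S}=0\qquad\text{whenever }|T|\in L_{0}.
\end{equation}

For $l\in L_{0}$, let $z_{l}=\sum_{|S|=l}c_{S}$. Summing (\ref{miss}) over all $T$ of size $m$ gives
\[
\sum_{l\in L_{0}}\binom{n-l}{m}z_{l}=0\qquad(m\in L_{0}).
\]
List $L_{0}$ as $0=m_{0}<\cdots<m_{s}$, where $s$ is $r$ or $r+1$. Then $m_{j}+m_{s-j}\leq n$ for every $j$. This is clear for $j=0$ and $j=s$, and otherwise $m_{j}+m_{s-j}=l_{j}+l_{s-j}\leq l_{j}+l_{r+1-j}$. The quoted result, with $\alpha_{j}=n-m_{s-j}$ and $\beta_{j}=m_{j}$, shows that the system is non-singular. So every $z_{l}$ is $0$.

Now fix $i$, and let $y_{l}=\sum_{|S|=l,\ i\notin S}c_{S}$. Then $y_{0}=z_{0}=0$, and $y_{n}=0$ because it is an empty sum. Summing (\ref{miss}) over all $T$ of size $m$ that contain $i$ gives
\[
\sum_{j=1}^{r}\binom{n-1-l_{j}}{m-1}y_{l_{j}}=0\qquad(m\in\{l_{1},\ldots,l_{r}\}).
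\]
The quoted result applies again, with $\alpha_{j}=n-1-l_{r+1-j}$ and $\beta_{j}=l_{j}-1$. So every $y_{l}$ is $0$, and
\[
\sum_{S\ni i}\frac{c_{S}}{|S|}=\sum_{l\in L}\frac{z_{l}-y_{l}}{l}=0 .
\]

(ii) Let $h=n-l$, so that $1\leq h<n/2$ and $h\notin L$. Choose $h$ disjoint pairs of players, and mark one player in each pair. Let $X$ range over the $2^{h}$ sets consisting of one player from each pair. Put $\varepsilon(X)=1$ or $-1$ according as $X$ has an even or an odd number of marked players. Each $N\setminus X$ belongs to $\CC_{L}$. We claim that
\[
\sum_{X}\varepsilon(X)\,A(1)_{T,\,N\setminus X}=\sum_{X}\varepsilon(X)\bigl(1-\one[T\subseteq X]\bigr)=0\qquad(T\in\CC_{L}).
\]
If $|T|>h$, no $X$ contains $T$, and the sum is $\sum_{X}\varepsilon(X)=0$. If $|T|<h$, then $T$ misses one of the pairs. Exchanging the two players of that pair reverses $\varepsilon(X)$ and preserves $\one[T\subseteq X]$, so the sum is again $0$. The case $|T|=h$ does not occur. Hence the columns of $A(1)$ are linearly dependent.
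\end{proof}

\begin{thebibliography}{99}

\bibitem{Aguilera} Aguilera, N.E., S.C. Di Marco and M.S. Escalante (2010). The Shapley value for arbitrary families of coalitions. \emph{European Journal of Operational Research} 204, 125--138.

\bibitem{Bachrach} Bachrach, Y., R. Meir, M. Feldman and M. Tennenholtz (2011). Solving cooperative reliability games. \emph{Proceedings of UAI 2011}; arXiv:1202.3700.

\bibitem{Calvo} Calvo, E. and E. Guti\'errez-L\'opez (2015). The value in games with restricted cooperation. Discussion paper DPEB 01/15, Universitat de Val\`encia.

\bibitem{Cerny} \v{C}ern\'{y}, M. (2025). A new value for cooperative games on intersection-closed systems. arXiv:2501.05169.

\bibitem{Dubey} Dubey, P. (2024). Game representations and extensions of the Shapley value. arXiv:2401.09845, version dated 9 January 2024.

\bibitem{GV} Gessel, I. and G. Viennot (1985). Binomial determinants, paths, and hook length formulae. \emph{Advances in Mathematics} 58, 300--321.

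\bibitem{Harsanyi} Harsanyi, J.C. (1963). A simplified bargaining model for the $n$-person cooperative game. \emph{International Economic Review} 4, 194--220.

\bibitem{Hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

\bibitem{Knill1} Knill, O. (2019). The energy of a simplicial complex. arXiv:1907.03369.

\bibitem{Knill2} Knill, O. (2019). Energized simplicial complexes. arXiv:1908.06563.

\bibitem{Leinster} Leinster, T. (2019). The magnitude of a graph. \emph{Mathematical Proceedings of the Cambridge Philosophical Society} 166, 247--264.

\bibitem{Lindstrom} Lindstr\"om, B. (1969). Determinants on semilattices. \emph{Proceedings of the American Mathematical Society} 20, 207--208.

\bibitem{Owen} Owen, G. (1972). Multilinear extensions of games. \emph{Management Science} 18, P64--P79.

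\bibitem{Polya} P\'olya, G. (1928). \"Uber positive Darstellung von Polynomen. \emph{Vierteljahrsschrift der Naturforschenden Gesellschaft in Z\"urich} 73, 141--145.

\bibitem{Shapley} Shapley, L.S. (1953). A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, Annals of Mathematics Studies 28, 307--317.

\end{thebibliography}

\end{document}
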